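# Identifiability of Nonnegative Tucker Decompositions with Rank-Deficient Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Barbarino and Gillis proved that volume minimization identifies a nonnegative Tucker decomposition whose factors satisfy the sufficiently scattered condition (SSC). Their hypotheses force each single-mode unfolding of the core to have full column rank, and they asked what happens for a rectangular core. We remove the rank hypothesis. Suppose that, in some mode, the core has size $r$ and rank $\rho=r-k$, and the factor satisfies the expanded SSC with parameter $p$. For $k=0$, the SSC reads $p^2<r-1$. For almost every core, we show that $p^2<\rho-1$ suffices when each row of the factor has fewer than $\rho$ nonzero entries. For row-stochastic factors, with no restriction on the supports, $p^2<\rho-2+1/\rho$ suffices to identify almost every core with slices in convex position, whereas no method can succeed for $p^2>\rho-1$. Finally, *every* such core is identifiable when $r-p^2$ exceeds a constant times $k^6$, a margin that does not depend on $r$.

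## 1 Introduction

A Tucker decomposition of a tensor $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ consists of factors $U_i\in\mathbb R^{n_i\times r_i}$ and a core $\mathcal G\in\mathbb R^{r_1\times\dots\times r_d}$ such that
$$
\mathcal T=(U_1,\dots,U_d).\mathcal G,\quad\text{that is,}\quad \mathcal T_{j_1,\dots,j_d}=\sum_{c_1,\dots,c_d}\mathcal G_{c_1,\dots,c_d}\prod_{i=1}^d(U_i)_{j_i,c_i}.
$$
It is a nonnegative Tucker decomposition (nTD) if every $U_i\ge0$. In applications, the factors describe memberships in communities or topics, and the core describes their interactions. This reading makes sense only if the decomposition can be identified from $\mathcal T$.

The main theorem of Saha, Barbarino and Gillis [1, Theorem 4.2], on which their higher-order results are built, concerns matrices $U_1GU_2^\top$. If $G$ is square and invertible, and both factors have unit column sums and satisfy the SSC, then minimizing $|\det G|$ recovers the decomposition up to permutations. This excludes a bipartite network with different numbers of communities on its two sides. In order three, cores with $r_3>r_1r_2$ are likewise excluded. The case $r_1\ne r_2$ is raised as a question in [1, Section 4.2].

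**Outline and contribution of the paper.** We show that additional scattering compensates for a lack of rank, and we quantify how much is needed.

- Section 2 gives the notation, and Section 3 compares our results with earlier ones; see Table 1.
- Section 4 proves three identifiability theorems for the matrix problem behind an order-2 nTD with a rectangular core.
- Section 5 deduces our main result, Theorem 5.2, for tensors of any order.
- Section 6 proves the decomposition theorem that allows us to treat every core.
- Section 7 gives negative results. In particular, the SSC alone is insufficient for rank-deficient cores.

As in [1], the data are exact and the statements concern globally optimal solutions.

## 2 Notation, definitions and preliminaries

We write $e$ for the vector of all ones, $e_c$ for the unit vectors, $1_S$ for the indicator vector of $S$, and $\mathbb R^S$ for the vectors supported in $S$. The entrywise product is $\circ$, the Euclidean norm is $\|\cdot\|$, and $z_\pm=\max(\pm z,0)$. The rows of $U$ are written as column vectors $u_j$. The columns of $W$ and $X$ are $w_c$ and $x_j$. Conic and convex hulls of a matrix refer to its columns. Vectors are *in convex position* if none is a convex combination of the others.

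### 2.1 Tensors

The unfolding $\mathcal T_{(i)}$ has as columns the $n_i$ vectorized slices of $\mathcal T$ along mode $i$. It satisfies
$$
\mathcal T_{(i)}=\Big(\bigotimes_{l\ne i}U_l\Big)\,\mathcal G_{(i)}\,U_i^\top. \tag{1}
$$

### 2.2 Scattering and volume

**Definition 2.1** ([1]). Let $U\in\mathbb R_+^{n\times r}$ and $1\le p\le\sqrt r$. The matrix $U$ satisfies the *expanded SSC*, or *$p$-SSC*, if
$$
\mathcal C_p:=\{h\in\mathbb R^r_+ \mid e^\top h\ge p\|h\|\}\subseteq\operatorname{cone}(U^\top).
$$
It satisfies the *SSC* if $Ua\ge0$ implies $e^\top a\ge\|a\|$, with equality only when $a$ is a nonnegative multiple of some $e_c$.

For $r\ge3$, the SSC holds if and only if the $p$-SSC holds for some $p^2<r-1$ [2, Section 2.2]. The SSC implies that $U$ has full column rank. The case $p=1$ is separability. Scattering conditions always refer to the factor after normalization. We will use that
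$$
h\ge0\ \text{ and }\ \|h-e\|^2\le r-p^2\quad\Longrightarrow\quad h\in\mathcal C_p, \tag{2}
$$
which holds because then $2e^\top h\ge\|h\|^2+p^2\ge2p\|h\|$.

For $W\in\mathbb R^{\rho\times r}$ of rank $\rho$, define
$$
\operatorname{vol}(W)=\min\big\{|\det E|\ \big|\ E\in\mathbb R^{\rho\times\rho}\text{ invertible},\ \|E^{-1}w_c\|\le1\text{ for all }c\big\}.
$$
Up to a constant, this is the volume of the smallest ellipsoid centered at the origin that contains the columns of $W$. For square $W$, it equals $|\det W|$ by Hadamard's inequality.

**Theorem 2.2** (John [3]). *Let $E$ be optimal and $\hat w_c=E^{-1}w_c$. There is $m\in\mathbb R^r_+$, with $m_c=0$ unless $\|\hat w_c\|=1$, such that $\sum_cm_c\hat w_c\hat w_c^\top=I$.*

We call $m$ the *John weights* of $W$. They satisfy $0\le m\le e$ and $e^\top m=\rho$.

## 3 Previous works on identifiability and rank deficiency

**Full rank.** Minimum-volume nonnegative matrix factorization (NMF) is identifiable under the SSC, both with unit row sums [4, 5] and with unit column sums [6]. For nTD, Sun and Huang [7] maximize the volumes of the factors. The complete statement in [1, Theorem 3.2] assumes $\operatorname{rank}\mathcal G_{(i)}=r_i$ for all $i$. The hypotheses of the slice and unfolding procedures of [1] imply these equalities too. The robustness results of [2] also assume full rank.

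**Rank deficiency.** Under separability, the rank condition can be replaced with a condition on extreme rays [1, Section 4.1]. Leplat, Ang and Gillis [8] give an algorithm and numerical evidence for rank-deficient minimum-volume NMF. Abdolali and Gillis [9] identify a polytope when each of its facets carries sufficiently many data points and no other facet of the convex hull of the data carries as many. This restricts where additional points may lie, which the $p$-SSC does not. The dictionary learning theorems of [10, 11] allow rank deficiency, but require coefficient vectors in general position with at most $\rho/2$ nonzero entries.

**Tools from elsewhere.** Enclosing and inscribed ellipsoids were used for full-rank NMF in [12] and [13]. Lifting a projected configuration through its incidences is a classical idea in scene analysis [14]. The rounding in Lemma 4.8 is the one behind the $k$-support norm [15]. Replacing a nonlinear choice of coefficients with a linear one, as in Theorem 4.11, is the principle of affine decision rules [16]. The identity used in Lemma 6.1 is a form of the linear precision of Wachspress–Warren coordinates [17]; see also [18].

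**How this work goes beyond the state of the art.** Table 1 summarizes the results for one mode. Here $\rho$ is the rank of the unfolding of the core, with the row $e^\top$ appended when $Ue=e$, and $k=r-\rho$.

*Table 1: Conditions on the $p$-SSC. In the last two rows, the slices of the core are in convex position. The last column is Theorem 7.2.*

| Result | Factor | Cores | Identifiable if | No method works if |
|---|---|---|---|---|
| [1] | $U^\top e=e$ | $k=0$ | $p^2<r-1$ | |
| Theorem 4.5 | $U^\top e=e$, fewer than $\rho$ nonzeros per row | almost all, $k\ge1$ | $p^2<\rho-1$ | $p^2>\rho-1$ and $r=\rho+1\ge5$ |
| Theorem 4.9 | $Ue=e$ | almost all, $k\ge1$ | $p^2<\rho-2+1/\rho$ | $p^2>\rho-1$ |
| Theorem 4.11 | $Ue=e$ | all, $k\ge1$ | $r-p^2\ge\kappa k^6$ | $r-p^2<k+1$ |

## 4 Order-2 nTD with a rectangular core

Consider $U_1GU_2^\top$, where both factors have full column rank. A basis of its column space, written as rows, has the form $WU_1^\top$, where the rows of $W$ form a basis of the column space of $G$. We therefore study
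$$
X=WU^\top,\qquad W\in\mathbb R^{\rho\times r},\quad U\in\mathbb R_+^{n\times r},\quad\operatorname{rank}X=\rho=r-k.
$$
The pair $(W,U)$ is the ground truth, and $(W',U')$ denotes a competitor of the same dimensions. We call $W$ *affine* if its first row is $e^\top$. When $Ue=e$, this can be arranged by including $e$ in the basis. A vector is *sparse* if it has at most $\rho-1$ nonzero entries.

### 4.1 Linear constraints determined by the data

When $k=0$, every competitor satisfies $U'=UA$ for some matrix $A$. This is the starting point of the proof in [1], and it fails when $k\ge1$. We restore it on the sparse rows with linear constraints that depend only on $X$. In this subsection, $3\le\rho<r$.

**Definition 4.1.** A *data hyperplane* is a linear hyperplane of $\mathbb R^\rho$ spanned by columns of $X$. Two distinct data hyperplanes $H,H'$ are *linked* if a third one contains $H\cap H'$. Let $\mathcal L(X)$ be the subspace of all $v\in\mathbb R^n$ such that, for each linked pair, there is $y\in\mathbb R^\rho$ with
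$$
v_j=y^\top x_j\quad\text{whenever }x_j\in H\cup H'.
$$
We say that $W$ is *faithful* to $U$ if any $\rho$ columns of $W$ are independent and $\operatorname{col}(U)\subseteq\mathcal L(WU^\top)$.

Faithfulness depends on $W$ only through its row space. It requires no general position of $U$.

**Lemma 4.2.** *For every $U$, almost every $W$ is faithful to $U$. If $Ue=e$, almost every affine $W$ is faithful to $U$.*

*Proof.* Call a subspace of $\mathbb R^r$ a *flat* if it is spanned by some rows of $U$ and some of the vectors $e_c$. There are finitely many flats. Let $\Omega$ be the set of $W$ such that $\dim WL=\min(\rho,\dim L)$ for every flat $L$. In the affine case, also require $\dim WL=\min(\rho-1,\dim L)$ whenever $L=(L_1\cap e^\perp)+(L_2\cap e^\perp)$ for flats $L_1,L_2$. The set $\Omega$ is open and has full measure. In the affine case this uses that no nonzero flat lies in $e^\perp$.

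For three flats of dimension $\rho-1$, the normals of their images are cofactor vectors, which are polynomial in $W$. Hence the three images share a subspace of dimension $\rho-2$ either for all $W\in\Omega$ or only on a null set. Fix $W\in\Omega$ outside these null sets. Any $\rho$ of its columns are independent.

Let $H_1,H_2$ be linked through $H_3$, and let $F=H_1\cap H_2$. Let $L_i$ be the span of the rows $u_j$ with $x_j\in H_i$. Since $W\in\Omega$, it maps $L_i$ bijectively onto $H_i$. We claim that $\dim(L_1\cap L_2)\ge\rho-2$.

Suppose first that there is $w\in H_3\setminus F$, with first entry zero in the affine case. For $\varphi\perp L_1$ and small $t\ne0$, the matrix $W_t=W+tw\varphi^\top$ lies in $\Omega$. It satisfies $W_tL_1=H_1$ and $W_tL_3=H_3$. By our choice of $W$, it follows that $F\subseteq W_tL_2$. Take $g\in L_2$ with $Wg\in F$, and write $Wg=W_tg'$ with $g'\in L_2$. Then
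$$
W(g-g')=t(\varphi^\top g')\,w.
$$
The left side lies in $H_2$, while $w\notin H_2$. Thus $\varphi^\top g'=0$ and $g=g'$. As $\varphi\perp L_1$ is arbitrary, $g\in L_1$, and the claim follows.

If there is no such $w$, we are in the affine case and all vectors of $F$ have first entry zero. Then $F=W(L_i\cap e^\perp)$ for $i=1,2$. The second condition defining $\Omega$ gives $L_1\cap e^\perp=L_2\cap e^\perp$, which again proves the claim.

Hence $\dim(L_1+L_2)\le\rho$, and $W$ maps $L_1+L_2$ bijectively onto $\mathbb R^\rho$. So $u_j$ is a linear function of $x_j$ on $H_1\cup H_2$, as required. ∎

**Lemma 4.3.** *Let $U$ satisfy the $p$-SSC with $p^2<\rho-1$, and let any $\rho$ columns of $W$ be independent. Then the sparse rows of $U$ span $\mathbb R^r$. If $U'\ge0$ and $\operatorname{col}(U')\subseteq\mathcal L(X)$, there is $A\in\mathbb R^{r\times r}$ such that $u_j'=A^\top u_j$ for every sparse row $u_j$. Moreover, $A^\top h\ge0$ for every sparse $h\in\mathcal C_p$.*

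*Proof.* Let $|S|=\rho-1$. Since $U\ge0$, each $h\in\mathcal C_p\cap\mathbb R^S$ is a nonnegative combination of rows supported in $S$. This cone contains a neighborhood of $1_S$ in $\mathbb R^S$, so these rows span $\mathbb R^S$. Thus the subspaces $H_S=W\mathbb R^S$ are distinct data hyperplanes.

If $S$ and $S'$ differ by one exchange, there is $c\notin S\cup S'$ because $r>\rho$. The hyperplane indexed by $(S\cap S')\cup\{c\}$ links $H_S$ and $H_{S'}$.

Let $v$ be a column of $U'$. For each $S$, there is a unique $a^S\in\mathbb R^S$ with $v_j=u_j^\top a^S$ for all rows supported in $S$. For $S,S'$ as above, $a^S$ and $a^{S'}$ are restrictions of the same vector $W^\top y$, so they agree on $S\cap S'$. Any two sets containing an index $c$ are connected by exchanges that keep $c$. Hence all the $a^S$ are restrictions of a single vector, which we take as the corresponding column of $A$. The last assertion follows from the first paragraph and $U'\ge0$. ∎

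### 4.2 Approach 1: unit column sums

**Assumption 4.4.** $U^\top e=e$, and one of the following holds:

- $k=0$ and $U$ satisfies the SSC;
- $k\ge1$, $U$ has sparse rows and satisfies the $p$-SSC with $p^2<\rho-1$, and $W$ is faithful to $U$.

Sparsity is natural if all of $U$ is to be recovered. When $k\ge1$ and $W$ is faithful, a row $u_j$ that is not sparse is never the only nonnegative solution of $Wu=x_j$. Consider
$$
\max\ \det(U'^\top U')\quad\text{such that}\quad X=W'U'^\top,\ \ U'\ge0,\ \ U'^\top e=e,\ \ \text{and }\operatorname{col}(U')\subseteq\mathcal L(X)\text{ if }k\ge1. \tag{3}
$$
For a square invertible core, $|\det G|^2\det(U_1^\top U_1)\det(U_2^\top U_2)$ is the product of the squared nonzero singular values of $U_1GU_2^\top$. Solving (3) in both modes then amounts to minimizing $|\det G|$, as in [1].

**Theorem 4.5.** *Under Assumption 4.4, the optimal solutions of (3) are the pairs $(W\Pi,U\Pi)$, where $\Pi$ is a permutation matrix.*

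*Proof.* The ground truth is feasible. Every feasible $U'$ equals $UA$ for some $A$, by Lemma 4.3 if $k\ge1$ and by a rank comparison if $k=0$. We conclude as in [6]. The normalizations give $A^\top e=e$, so the SSC bounds the norm of each column of $A$ by one. Hadamard's inequality gives $|\det A|\le1$. In case of equality, the columns are independent and have norm one, so the SSC makes $A$ a permutation matrix. Finally, $U'$ has full column rank and therefore determines $W'$. ∎

### 4.3 Approach 2: unit row sums and almost every core

We now allow rows with arbitrary supports. Let $W$ be affine and $Ue=e$, and consider
$$
\min\ \operatorname{vol}(W')\quad\text{such that}\quad X=W'U'^\top,\ \ W'\text{ affine},\ \ U'\ge0,\ \ U'e=e. \tag{4}
$$
Among the minimizers, we retain as optimal those for which $\operatorname{conv}(W')$ has the smallest $(\rho-1)$-dimensional volume. For $k=0$ this tie-break has no effect, and (4) is the usual minimum-volume NMF.

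Let $m$ be the John weights of $W$, and put
$$
\Xi=\Big\{m\circ(e-\xi)\ \Big|\ \xi\le e,\ \sum_cm_c\xi_c^2\le1\Big\}\subseteq\mathbb R^r_+.
$$
Call $a\in\mathbb R^r$ *admissible* if $a\ge0$, or if $a^\top h>0$ for all $h\in\Xi$. The next lemma replaces the determinant argument.

**Lemma 4.6.** *Let $W=W'A^\top$, where $Ae=e$ and every column of $A$ is admissible. Then $\operatorname{vol}(W)\le\operatorname{vol}(W')$. In case of equality, $A\ge0$ and $\operatorname{conv}(W)\subseteq\operatorname{conv}(W')$.*

*Proof.* Let $E,E'$ be optimal for $W,W'$, and let $a_l$ be the columns of $A$. By Theorem 2.2,
$$
E=\sum_cm_cw_c\hat w_c^\top=\sum_lw_l'b_l^\top,\qquad b_l:=\sum_cm_cA_{cl}\hat w_c.
$$
Choose $y$ of norm one with $y^\top b_l=\|b_l\|$, and set $\xi_c=y^\top\hat w_c$. Then $h=m\circ(e-\xi)$ lies in $\Xi$, and $a_l^\top h=m^\top a_l-\|b_l\|$. Hence $\|b_l\|\le m^\top a_l$, with equality only if $a_l\ge0$. Writing $\|\cdot\|_*$ for the sum of the singular values, the arithmetic–geometric mean inequality gives
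$$
\rho\,|\det(E'^{-1}E)|^{1/\rho}\le\|E'^{-1}E\|_*\le\sum_l\|E'^{-1}w'_l\|\,\|b_l\|\le\sum_l\|b_l\|\le m^\top Ae=\rho.
$$
If the volumes are equal, then $\|b_l\|=m^\top a_l$ for every $l$, so $A$ is row stochastic. ∎

Consequently, suppose that the ground truth is feasible and that every feasible $W'$ admits such a matrix $A$. Then $W$ is a minimizer, and the tie-break forces $\operatorname{conv}(W')=\operatorname{conv}(W)$ for every optimal $W'$. If the $r$ columns of $W$ are in convex position, this means $W'=W\Pi$. It remains to construct $A$.

**Assumption 4.7.** $k\ge1$, $Ue=e$, $U$ satisfies the $p$-SSC with $p^2<(\rho-1)^2/\rho$, and $W$ is affine and faithful to $U$.

**Lemma 4.8.** *Let $p^2<(\rho-1)^2/\rho$. If $a^\top g\ge0$ for every sparse $g\in\mathcal C_p$, then $a$ is admissible.*

*Proof.* Let $h=m\circ(e-\xi)\in\Xi$ and $t=m^\top\xi\le\sqrt\rho<\rho$. All sums below run over the support of $h$. We have $\sum h_c^2/m_c\le\rho-2t+1$, and therefore
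$$
(e^\top h)^2=(\rho-t)^2=(\rho-1)(\rho-2t+1)+(t-1)^2\ge(\rho-1)\sum\frac{h_c^2}{m_c}. \tag{5}
$$
Since $m\le e$, this shows that $h$ has at least $\rho-1$ nonzero entries. We can thus choose $\theta>0$ such that the numbers $\mu_c=\min(1,h_c/\theta)$ sum to $\rho-1$.

For $h_c>0$, the number $\mu_c$ minimizes $h_c^2/\nu+\theta^2\nu$ over $0<\nu\le1$. Compare it with $\nu_c=(\rho-1)m_c/\rho$. As $\sum\nu_c\le\sum\mu_c$, inequality (5) gives
$$
\sum\frac{h_c^2}{\mu_c}\le\frac\rho{\rho-1}\sum\frac{h_c^2}{m_c}\le\frac{\rho\,(e^\top h)^2}{(\rho-1)^2}<\frac{(e^\top h)^2}{p^2}. \tag{6}
$$

Write $\mu$ as a convex combination, with positive weights, of vectors $1_S$ with $|S|=\rho-1$. Each such $S$ contains all indices with $\mu_c=1$ and none with $\mu_c=0$. Let $g_S\in\mathbb R^S$ have entries $h_c/\mu_c=\max(h_c,\theta)$. The same combination of the $g_S$ equals $h$. All the $g_S$ have the same entries up to order, so
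$$
e^\top g_S=e^\top h,\qquad\|g_S\|^2=\sum h_c^2/\mu_c.
$$
By (6), $g_S$ is an interior point of $\mathcal C_p\cap\mathbb R^S$ in $\mathbb R^S$. In particular, $a^\top h\ge0$.

If $a^\top h=0$, then $a^\top g_S=0$, so $a$ vanishes on $S$. For $c\notin S$, let $S'$ be obtained by exchanging one element of $S$ for $c$. Then $1_{S'}$ is a sparse vector of $\mathcal C_p$, and $a_c=a^\top1_{S'}\ge0$. Hence $a\ge0$. ∎

**Theorem 4.9.** *Under Assumption 4.7, add to (4) the constraint $\operatorname{col}(U')\subseteq\mathcal L(X)$. Then $(W,U)$ is optimal, and every optimal solution satisfies $\operatorname{conv}(W')=\operatorname{conv}(W)$. If the columns of $W$ are in convex position, then $W'=W\Pi$ for a permutation matrix $\Pi$, and $u_j'=\Pi^\top u_j$ for every sparse row $u_j$.*

*Proof.* The ground truth is feasible by faithfulness. For a feasible competitor, take $A$ from Lemma 4.3. Every sparse row satisfies $W'A^\top u_j=Wu_j$ and $e^\top A^\top u_j=e^\top u_j$. These rows span $\mathbb R^r$, so $W=W'A^\top$ and $Ae=e$. The columns of $A$ are admissible by Lemma 4.8, and Lemma 4.6 gives the statements about $W'$. In the last case, $\Pi A^\top$ is column stochastic and $W=W\Pi A^\top$. Convex position then forces $A=\Pi$. ∎

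### 4.4 Approach 3: unit row sums and every core

With more scattering, neither faithfulness nor the constraint $\mathcal L(X)$ is needed. Let $\kappa=\max(18,\kappa_0^2)$, where $\kappa_0$ is the absolute constant of Theorem 6.2 below.

**Assumption 4.10.** $Ue=e$ and $W$ is affine. Either $k=0$ and $U$ satisfies the SSC, or $k\ge1$ and $U$ satisfies the $p$-SSC with $p^2\le r-\kappa k^6$.

**Theorem 4.11.** *Under Assumption 4.10, $(W,U)$ is optimal for (4), and every optimal solution satisfies $\operatorname{conv}(W')=\operatorname{conv}(W)$. If the columns of $W$ are in convex position, then $W'=W\Pi$ for a permutation matrix $\Pi$.*

*Proof.* Let $(W',U')$ be feasible. It suffices to find $A$ with admissible columns such that $W=W'A^\top$, since the first row of this identity gives $Ae=e$.

If $k=0$, which is the case treated in [4, 5], then $m=e$ and $U'=UA$ with $W=W'A^\top$. By the SSC, each column $a$ is nonnegative or satisfies $e^\top a>\|a\|$. Either way it is admissible.

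Let $k\ge1$. Then $\|m\|^2\ge2e^\top m-r=r-2k\ge16$. Define the closed convex cone
$$
\mathcal D=\{th\mid t\ge0,\ h\ge0,\ \|h-m\|\le2\}, \tag{7}
$$
and let $\mathcal D^*$ be its dual. Each $h\in\Xi$ satisfies $\|h-m\|\le1$, so $h$ and all the vectors $h+e_c$ lie in $\mathcal D$. For $a\in\mathcal D^*$, this gives $a^\top h\ge0$, with equality only if $a\ge0$. Thus every vector of $\mathcal D^*$ is admissible.

We must show that $W$ belongs to the convex cone $\{\sum_lw_l'a_l^\top\mid a_l\in\mathcal D^*\}$. The first row of such a sum is $\sum_la_l^\top$, and $\mathcal D^*$ is pointed. The sum therefore vanishes only if all $a_l=0$, which implies that this cone is closed. If $W$ lies outside it, there is $Y\in\mathbb R^{\rho\times r}$ such that
$$
\operatorname{tr}(Y^\top W)<0,\qquad\text{and every row of }M:=W'^\top Y\text{ lies in }\mathcal D.
$$
The columns of $M$ lie in the row space of $W'$, which has codimension $k$. By Theorem 6.2 and (2),
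$$
M=\sum_s(W'^\top y_s)\,h_s^\top\quad\text{with}\quad W'^\top y_s\ge0,\quad h_s\in\mathcal C_p.
$$
As $W'^\top$ is injective, $Y=\sum_sy_sh_s^\top$. Feasibility gives $Wh_s\in\operatorname{cone}(X)\subseteq\operatorname{cone}(W')$. Hence $\operatorname{tr}(Y^\top W)=\sum_sy_s^\top Wh_s\ge0$, a contradiction. ∎

## 5 nTDs of any order

The three approaches can be combined freely across the modes.

**Assumption 5.1.** $\mathcal T=(U_1,\dots,U_d).\mathcal G$ is an nTD, and each mode $i$ is assigned Approach 1, 2 or 3.

1. For Approach 1, let the rows of $W_i$ form a basis of the row space of $\mathcal G_{(i)}$. Otherwise, add $e^\top$ to that space and take a basis starting with $e^\top$. The pair $(W_i,U_i)$ satisfies Assumption 4.4, 4.7 or 4.10, respectively.
2. For Approaches 2 and 3, the slices of $\mathcal G$ along mode $i$ are in convex position.

These conditions do not depend on the bases chosen.

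> **Procedure 1: nTD under Assumption 5.1**
>
> 1. For each $i$, let the rows of $X_i$ form a basis of the row space of $\mathcal T_{(i)}$. For Approaches 2 and 3, add $e^\top$ to that space and take a basis starting with $e^\top$.
> 2. Solve for $X_i$ the problem of the assigned approach, to obtain $(W_i^*,U_i^*)$.
> 3. Find the unique tensor $\mathcal Z$ with $\mathcal T=(X_1^\top,\dots,X_d^\top).\mathcal Z$, and set $\mathcal G^*=(W_1^{*\top},\dots,W_d^{*\top}).\mathcal Z$.

**Theorem 5.2.** *Under Assumption 5.1, Procedure 1 returns an nTD of $\mathcal T$, and there are permutation matrices $\Pi_i$ such that*
$$
\mathcal G^*=(\Pi_1^\top,\dots,\Pi_d^\top).\mathcal G.
$$
*Moreover, $U_i^*=U_i\Pi_i$ whenever mode $i$ uses Approach 1 or $W_i$ is square. For Approach 2, this equality holds on all sparse rows of $U_i$.*

*Proof.* All factors have full column rank. By (1), the row space of $\mathcal T_{(i)}$ is that of $\mathcal G_{(i)}U_i^\top$. Using also $U_ie=e$ for Approaches 2 and 3, we get $X_i=W_iU_i^\top$ for a suitable choice of basis in Assumption 5.1. Theorems 4.5, 4.9 and 4.11 give $W_i^*=W_i\Pi_i$. The statements about $U_i^*$ follow from Theorems 4.5 and 4.9, or from the invertibility of $W_i$ when it is square.

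The tensor $\mathcal Z$ exists and is unique because the rows of $X_i$ are independent and span a space containing the mode-$i$ fibers of $\mathcal T$. Substituting $X_i^\top=U_iW_i^\top$ and cancelling the $U_i$ gives $\mathcal G=(W_1^\top,\dots,W_d^\top).\mathcal Z$. This proves the formula for $\mathcal G^*$. Substituting $X_i^\top=U_i^*W_i^{*\top}$ gives $\mathcal T=(U_1^*,\dots,U_d^*).\mathcal G^*$. ∎

With Approach 1 and full rank in every mode, we recover Theorem 3.2 of [1] and, for $d=2$, its Theorem 4.2.

**Remark 5.3** (Almost every core). Fix the factors. By Lemma 4.2, the faithfulness requirements hold for almost every $\mathcal G\in\mathbb R^{r_1\times\dots\times r_d}$. They also hold almost surely at any prescribed multilinear rank $(s_1,\dots,s_d)$. Indeed, let $\mathcal G=(V_1,\dots,V_d).\mathcal G_0$, where $\mathcal G_0\in\mathbb R^{s_1\times\dots\times s_d}$ has that multilinear rank. For almost all $V_i\in\mathbb R^{r_i\times s_i}$, the row space of $\mathcal G_{(i)}$ is that of $V_i^\top$, and Lemma 4.2 applies.

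For example, let $r_1>r_2$ and let both factors have unit column sums. Suppose that $U_2$ satisfies the SSC, and that $U_1$ has fewer than $r_2$ nonzeros per row and satisfies the $p$-SSC with $p^2<r_2-1$. Then all three matrices in $U_1GU_2^\top$ are identified for almost every $G\in\mathbb R^{r_1\times r_2}$.

## 6 Nonnegative decompositions in subspaces of small codimension

This section proves the result used in Theorem 4.11, and is independent of Sections 4 and 5. Constants in $O(\cdot)$ are absolute.

**Lemma 6.1.** *Let $N\subseteq\mathbb R^n$ be a subspace of codimension at most $k$ that contains $e$. There are vectors $a_S\in N\cap\mathbb R^S$ and $\ell_S\in\mathbb R^n$, indexed by nonempty sets with $|S|\le k+1$, such that*
$$
a_S\ge0,\qquad\sum_Sa_S=e,\qquad\|\ell_S\|_1\le2k+1,\qquad v=\sum_S(\ell_S^\top v)\,a_S\quad\text{for all }v\in N.
$$

*Proof.* We may assume that the codimension is $k\ge0$. Let the rows of $B$ form a basis of $N$ starting with $e^\top$. Suppose first that any $n-k$ columns of $B$ are independent.

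Each facet of $Q=\operatorname{cone}(B)$ is then generated by $n-k-1$ independent columns. Index it by the set $S$ of the other $k+1$ columns, and let $\eta_S$ be its inward normal of length one. If $\pi=B^\top y>0$, the divergence theorem gives
$$
y\int_Q\exp(-y^\top x)\,dx=\sum_S\frac{\gamma_S\,\eta_S}{\prod_{j\notin S}\pi_j}
$$
for constants $\gamma_S>0$. Apply $B^\top$ and multiply by $\prod_j\pi_j$. For some positive scalar function $\phi$, we obtain
$$
\phi(\pi)\,\pi=\sum_Sa_S\prod_{j\in S}\pi_j\qquad(\pi\in N,\ \pi>0), \tag{8}
$$
where $a_S=\gamma_SB^\top\eta_S$ is nonnegative and supported in $S$. The first coordinate of (8) expresses $\phi$ as a homogeneous polynomial of degree $k$ with nonnegative coefficients.

Rescale $\phi$ and the $a_S$ so that $\phi(e)=1$. Then $\sum_Sa_S=e$, and the gradient $\beta=\nabla\phi(e)$ is nonnegative with sum $k$. Differentiating (8) at $e$ along $v\in N$ proves the lemma with $\ell_S=1_S-\beta$.

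For general $B$, perturb all rows except the first, and put $a_S=\ell_S=0$ when $S$ does not index a facet. All these vectors are bounded, so a convergent subsequence gives the result. ∎

**Theorem 6.2.** *There is an absolute constant $\kappa_0$ with the following property. Let $k\ge1$ and $m\in[0,1]^r$ satisfy $e^\top m=r-k$ and $\|m\|\ge4$, and define $\mathcal D$ by (7). Let $N\subseteq\mathbb R^n$ be a subspace of codimension at most $k$. Every $M\in\mathbb R^{n\times r}$ with rows in $\mathcal D$ and columns in $N$ is a finite sum of matrices $bh^\top$ with*
$$
b\in N\cap\mathbb R^n_+,\qquad h\ge0,\qquad\|h-e\|\le\kappa_0k^3.
$$

*Proof.* Lemma 6.1 gives a decomposition whose vectors $h$ may have negative entries. We truncate it, and absorb the error by a fixed-point argument.

*Step 1: normalization.* Delete the zero rows of $M$, replacing $N$ with its vectors that vanish there. This does not increase the codimension. Scale the other rows, and $N$ accordingly, so that each row $g$ satisfies $m^\top g=\|m\|^2$. Then $e=Mm/\|m\|^2\in N$.

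The angle $\vartheta$ between $g$ and $m$ is acute, with $\sin\vartheta\le2/\|m\|\le1/2$. Hence $\|g-m\|=\|m\|\tan\vartheta\le3$. Thus $V=M-em^\top$ has columns in $N$ and rows of norm at most $3$.

Call the entry $(j,c)$ *good* if $m_c\ge3/4$ and $M_{jc}\ge1/2$. At most $4k$ indices have $m_c<3/4$, and each row of $V$ has at most $144$ entries below $-1/4$. For a nonempty set $S$ of at most $k+1$ rows, let $\chi_S\in\{0,1\}^r$ indicate the columns that are good in every row of $S$. Then
$$
\|e-\chi_S\|_1=O(k). \tag{9}
$$

*Step 2: truncation.* Take $a_S,\ell_S$ from Lemma 6.1, and set $x_S=V^\top\ell_S$ and $z_S=m-e/4+x_S$. Then
$$
M-\tfrac14ee^\top=\sum_Sa_Sz_S^\top,\qquad\|x_S\|\le9k.
$$
Put $\varepsilon_{jc}=\sum_Sa_S(j)\,x_S(c)^2$, so that $\sum_c\varepsilon_{jc}\le81k^2$. Define
$$
\delta_S(c)=\sum_{j\in S}\varepsilon_{jc},\qquad h_S(c)=\frac{\chi_S(c)\,z_S(c)_+}{1+4\delta_S(c)},\qquad D=\sum_Sa_Sh_S^\top.
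$$
Since $a_S$ is supported in $S$, the matrix $D$ vanishes on entries that are not good. If $m_c\ge3/4$, then $z_S(c)\ge1/2+x_S(c)$, and so $z_S(c)_-\le x_S(c)^2$. For a good entry, it follows that
$$
D_{jc}\le\frac{M_{jc}-\frac14+\varepsilon_{jc}}{1+4\varepsilon_{jc}}\le M_{jc}-\tfrac14, \tag{10}
$$
where the last inequality uses $M_{jc}-1/4\ge1/4$.

We always have $|z_S(c)|\le2+x_S(c)^2$. This bounds $|h_S(c)-z_S(c)|$ on the $O(k)$ columns with $\chi_S(c)=0$. On the other columns,
$$
|h_S(c)-z_S(c)|\le x_S(c)^2+\big(2+x_S(c)^2\big)\min\big(1,4\delta_S(c)\big)\le2x_S(c)^2+8\delta_S(c).
$$
Summing over $c$, and using $\|m-e\|\le\sqrt k$, we obtain
$$
\|h_S-z_S\|_1=O(k^3),\qquad\|\tfrac43h_S-e\|=O(k^3). \tag{11}
$$
In particular, $D$ is a sum of the required form.

*Step 3: absorption.* Let $b_1,\dots,b_t$ generate the extreme rays of $N\cap\mathbb R^n_+$. Each has at most $k+1$ nonzero entries. Write $\chi_l$ for $\chi_{\operatorname{supp}b_l}$. The set
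$$
\Lambda=\Big\{\lambda\ge0\ \Big|\ \sum_l\lambda_lb_l=e/4\Big\}
$$
is a nonempty polytope. For $\lambda\in\Lambda$, let
$$
R(\lambda)=M-D-\sum_l\lambda_lb_l\chi_l^\top=\sum_Sa_S(z_S-h_S)^\top+\sum_l\lambda_lb_l(e-\chi_l)^\top.
$$
The matrix $\sum_l\lambda_lb_l\chi_l^\top$ is at most $1/4$ on good entries and zero elsewhere. Hence $R(\lambda)\ge0$ by (10). Its columns lie in $N$. By (9) and (11), its row sums are at most some positive $K=O(k^3)$ that does not depend on $\lambda$.

Let $\Phi(\lambda)$ be the set of $\lambda'\in\Lambda$ for which there are $f_l\in\mathbb R^r_+$ with
$$
R(\lambda)=\sum_lb_lf_l^\top,\qquad e^\top f_l\le4K\lambda_l'\quad\text{for all }l.
$$
This set is nonempty. To see this, expand the columns of $R(\lambda)$ in the $b_l$ to obtain $f_l\ge0$. The vector $Ke-R(\lambda)e$ lies in $N\cap\mathbb R^n_+$, so it equals $\sum_l\tau_lb_l$ with $\tau\ge0$. Then $\lambda_l'=(e^\top f_l+\tau_l)/(4K)$ works.

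The graph of $\Phi$ is a projection of a polyhedron, so it is closed and convex. Kakutani's theorem [19] states that a correspondence from a compact convex set to itself, with closed graph and nonempty convex values, has a fixed point. For $\lambda\in\Phi(\lambda)$, we have $f_l=0$ whenever $\lambda_l=0$, and
$$
M=D+\sum_{l:\lambda_l>0}\lambda_lb_l\,(\chi_l+f_l/\lambda_l)^\top.
$$
By (9), $\|\chi_l+f_l/\lambda_l-e\|\le O(k)+4K=O(k^3)$. ∎

## 7 Negative results

### 7.1 No method works for $p^2>\rho-1$

In this subsection, $3\le\rho<r$ and $\rho-1<p^2\le r$.

**Lemma 7.1.** *There is $\varepsilon>0$ such that the following condition implies the $p$-SSC for $U\ge0$. For every $S$ of size $\rho$ and every $c\in[r]$, some row of $U$ is supported in $S\cup\{c\}$ and has a positive multiple within $\varepsilon$ of $e_c$.*

*Proof.* Let $h\in\mathcal C_p$ with $e^\top h=1$, and let $S$ index its $\rho$ largest entries. Any $\rho-1$ entries sum to at most $\sqrt{\rho-1}/p<1$. So the entries in $S$ are bounded below by a positive constant independent of $h$.

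Let the columns of $B$ be the $r$ scaled rows provided for $S$. For small $\varepsilon$, the vector $\lambda=B^{-1}h$ is uniformly close to $h$, and hence positive on $S$. For $c\notin S$, the supports give $\lambda_c=h_c/B_{cc}\ge0$. ∎

**Theorem 7.2.** *Fix either model: $U^\top e=e$, or $Ue=e$ with $W$ affine. For every measurable rule that estimates $W$ from $X=WU^\top$, there is a $p$-SSC matrix $U$ such that, for almost every $W$, the rule fails to return $W$ up to permutation. In the first model, if $r=\rho+1\ge5$, then $U$ can be chosen with sparse rows.*

*Proof.* For each set $S$ of size $\rho$ and each $c\in S$, take one row with support $S$ whose direction is close to $e_c$. Every $c$ receives the same number of rows, so either normalization can be imposed. By Lemma 7.1, we obtain a nonempty open set of $p$-SSC matrices in an affine space. Counting parameters gives:

| Model | Dimension for $(U,W)$ | Dimension for $X$ |
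|---|---|---|
| $U^\top e=e$ | $n\rho-r+\rho r$ | $\rho n$ |
| $Ue=e$ | $(\rho-1)(n+r)$ | $(\rho-1)n$ |

For the sparse statement, cover each set $[r]\setminus\{c\}$ with $\lceil(r-1)/2\rceil$ pairs. For each pair, take a row that vanishes exactly there and whose direction is close to $e_c$. These rows are sparse, and Lemma 7.1 applies. Now $n=r\lceil(r-1)/2\rceil<r(r-2)$, so the dimension for $(U,W)$ is $n(\rho-1)-r+\rho r>\rho n$.

In every case, the polynomial map $(U,W)\mapsto X$ has a larger domain dimension than target dimension. Outside a null set its rank is locally constant, so it is locally a coordinate projection with fibers of positive dimension. By Fubini's theorem, a measurable set that meets each fiber in finitely many points is null.

For almost every $W$, any $\rho$ columns are independent, and then $W$ and $X$ determine $U$ on its prescribed support. Among these pairs, those on which the rule succeeds meet each fiber in at most $r!$ points, and therefore form a null set. A second application of Fubini's theorem gives $U$. ∎

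For $p^2<r-1$, these factors satisfy the SSC. The theorem of [1] therefore does not extend to rectangular cores under the SSC alone.

### 7.2 Faithfulness cannot be omitted from Theorem 4.9

Let $s\ge14$ be even, and put $\rho=s+1$, $r=2s$ and $p^2=0.93s<(\rho-1)^2/\rho$. Let $O\in\mathbb R^{s\times s}$ be block diagonal, with blocks equal to the plane rotation by $\pi/4$. Set
$$
W=\begin{pmatrix}e^\top&e^\top\\ I&-I\end{pmatrix},\qquad W'=\begin{pmatrix}e^\top&e^\top\\ O&-O\end{pmatrix}.
$$
For a probability vector $h$, we have $Wh\in\operatorname{conv}(W')$ exactly when $f^\top h\le1$ for all $f=(O\sigma,-O\sigma)$ with $\sigma\in\{\pm1\}^s$. Each $f$ has $s/2$ entries $\sqrt2$, $s/2$ entries $-\sqrt2$, and $s$ zeros. If $h\in\mathcal C_p$, then
$$
f^\top h\le\frac{\|(f+e/3)_+\|}{p}-\frac13=\sqrt{\frac{7/6+\sqrt2/3}{0.93}}-\frac13<1.
$$
The same holds with $W$ and $W'$ exchanged.

Let $P$ be the polytope of probability vectors $h$ with $Wh\in\operatorname{conv}(W')$, and define $P'$ symmetrically. Take as data the images of the vertices of $P$ under $W$ and of the vertices of $P'$ under $W'$. These data have two row-stochastic $p$-SSC factorizations, one with $W$ and one with $W'$, although $\operatorname{conv}(W)\ne\operatorname{conv}(W')$.

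## 8 Conclusion

Volume criteria identify nTDs without full rank of the core, provided that the factors of the deficient modes are more scattered than the SSC demands. For almost every core, the threshold for $p^2$ is governed by the rank of the core rather than its size. For every core, a margin $r-p^2$ that is polynomial in the rank deficiency suffices.

Two gaps remain for row-stochastic factors. For almost every core, we do not know the threshold within the interval $[\rho-2+1/\rho,\ \rho-1]$. For every core, the necessary margin lies between $k+1$ and $\kappa k^6$, and we have not optimized $\kappa$. We also leave open robustness to noise and efficient algorithms: the constraint $\mathcal L(X)$ relies on exact incidences, and listing them directly takes $n^{O(\rho)}$ operations.
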